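\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for the Layer-Wise Gradient Norm Penalizing Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharpness-aware minimization (SAM) becomes cheaper when only a few network layers are perturbed. Lee stated a non-convex convergence bound for this layer-wise method that holds whichever layers are selected. However, its derivation takes four lemmas and follows the sampling noise to the perturbed model, which itself depends on the mini-batch. In this paper, we prove the bound by one Lipschitz estimate and one three-line computation. We measure the noise at the unperturbed model and group the effect of the perturbation with the true gradient, so that their cross term cancels. The proof covers the full range of step sizes with the stated constants, uses the same mini-batch for ascent and descent, and allows any layer selection rule. It also halves the perturbation term of the bound and avoids two steps of the original derivation that do not hold as written.
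\end{abstract}

\keywords{Sharpness-Aware Minimization, Layer-wise, Convergence Analysis}

\maketitle

\section{Introduction}

Sharpness-aware minimization (SAM) \cite{foret} updates a model with a gradient taken after a small ascent step.
The ascent step costs an additional backward pass.
To reduce this cost, Lee \cite{lee} perturbs only the layers with the largest gradient norms.
The main theorem of that work bounds the average squared gradient norm for smooth non-convex losses, and it yields an $\mathcal{O}(1/\sqrt{T})$ rate for every choice of layers.

The obstacle in proving such a bound is that one mini-batch is used twice.
The perturbed model depends on the batch, so the batch gradient at that model is biased.
Lee follows Andriushchenko and Flammarion \cite{af} and introduces a second perturbed model built from the full gradient.
He bounds the alignment of its gradient with the true gradient, transfers this bound to the stochastic update, and then estimates the second moment of the update.

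In this paper, we show that these intermediate results are unnecessary.
We write the update direction as
\[
(\text{true gradient}+\text{perturbation error})+\text{sampling noise},
\]
where the noise is that of ordinary SGD at the \emph{unperturbed} model.
First, smoothness bounds the perturbation error for each individual batch, so its dependence on the batch is harmless.
Second, if the bracket is kept together in the descent inequality, the inner product of the gradient and the error cancels exactly.
Taking expectations and summing then finishes the proof.
The selected layers enter only through the fact that setting coordinates to zero cannot lengthen a vector.

\section{Related Work}

Foret et al.\ introduced SAM \cite{foret}, and Zhao et al.\ generalized it by mixing the perturbed and unperturbed gradients \cite{zhao}.
Andriushchenko and Flammarion analyzed stochastic SAM without gradient normalization \cite{af}.
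Oikonomou and Loizou treated a weaker noise assumption and general sampling schemes \cite{ol25}.
For partial perturbations, Mi et al.\ gave an analysis under bounded gradients \cite{mi}, and Cheng et al.\ gave one under coordinate-wise smoothness and variance assumptions \cite{cheng}.

Viewing SAM as an inexact gradient method is an established idea.
Khanh et al.\ used it to prove deterministic convergence results \cite{khanh}, and Oikonomou and Loizou used it under generalized smoothness \cite{ol26}.
Adly and Le gave a very short deterministic proof \cite[Lemma 1 and Theorem 6]{adly}.
Their argument is the closest to ours, and ours reduces to it when there is no sampling noise.
Li and Giannakis compared the perturbed and unperturbed gradients of the same batch in their analysis of normalized SAM \cite{li}, and we use the same comparison.

Outside the SAM literature, Hu et al.\ studied SGD with an error bounded relative to the stochastic gradient, under a strong-convexity-type condition \cite{hu}.
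Our estimate (\ref{eq:error}) is an instance of their error model.
Ajalloeian and Stich analyzed non-convex SGD with biased gradients by keeping the gradient and its bias together \cite{as}.
We borrow this grouping, but apply it to the random error itself instead of its mean.
Thus, the individual tools are known.
Our contribution is a way of combining them that proves the stochastic layer-wise theorem without estimating the mean or the variance of the SAM direction.

\section{Layer-Wise Method and Its Convergence}

\subsection{Problem Setting}

Let $\ell_1,\dots,\ell_N:\mathbb{R}^d\to\mathbb{R}$ be differentiable sample losses, and let
\[
L(w)=\frac1N\sum_{i=1}^N\ell_i(w).
\]
This is the meaning of $L$ in the convergence analysis of \cite{lee}, where $\nabla L$ is the mean of the stochastic gradients.
(That paper also uses the letter $L$ for the penalized objective that motivates the update.)
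All norms are Euclidean, and the initial model $w_0$ is fixed.

At iteration $t$, we draw $b$ indices uniformly, with or without replacement, independently of the past.
We write $L_t$ for the average of the corresponding losses and $g_t=\nabla L_t(w_t)$ for the plain mini-batch gradient.

\subsection{Layer-Wise Gradient Norm Penalizing Method}

Let $P_t$ be the coordinate projection onto the layers selected at iteration $t$.
Algorithm 1 of \cite{lee} selects the $k$ layers whose gradient norms were largest in the previous iteration.
We allow any rule, including one that looks at the current batch.
Given a learning rate $\eta>0$, a radius $r\ge0$, and a mixing weight $\alpha\in[0,1]$, the update is
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\eta d_t,\qquad
d_t=g_t+\alpha Q_t\bigl(\nabla L_t(w_t+rP_tg_t)-g_t\bigr),
\end{equation}
where $Q_t$ is either $P_t$ or the identity $I$.

These two choices cover both descriptions of the method in \cite{lee}.
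With $Q_t=P_t$, the unselected layers keep their plain gradient, as in Section 3.2 there.
With $Q_t=I$, every layer uses the gradient at the perturbed model, as in line 6 of the algorithm.
The appendix of \cite{lee} considers $Q_t=I$ and $\alpha=1$.

\subsection{Convergence Analysis}

We work under the two assumptions of \cite{lee}.

\smallskip\noindent
\textbf{Assumption 1.} \textit{(Bounded variance): For every $w$ and a uniformly drawn index $i$, we have $\E\|\nabla\ell_i(w)-\nabla L(w)\|^2\le\sigma^2$.}

\smallskip\noindent
\textbf{Assumption 2.} \textit{($\beta$-smoothness): Every $\nabla\ell_i$ is $\beta$-Lipschitz on $\mathbb{R}^d$.}

\smallskip
Inequality (\ref{eq:lee}) below is Theorem 1 of \cite{lee}.
Our proof passes through the stronger inequality (\ref{eq:strong}).

\smallskip\noindent
\textbf{Theorem 1.} \textit{Let Assumptions 1 and 2 hold, let $\eta\le\frac1{2\beta}$, and put $\delta=\alpha\beta r$. For every layer selection rule and every $T\ge1$, the iterates (\ref{eq:update}) satisfy}
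\begin{equation}\label{eq:strong}
\frac{1-\delta^2}{T}\sum_{t=0}^{T-1}\E\|\nabla L(w_t)\|^2
\le\frac{2}{T\eta}\bigl(L(w_0)-\E[L(w_T)]\bigr)+\bigl(2\eta\beta+\delta^2\bigr)\frac{\sigma^2}{b}.
\end{equation}
\textit{In particular, if also $r\le\frac1{2\beta}$, then}
\begin{equation}\label{eq:lee}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla L(w_t)\|^2
\le\frac{4}{T\eta}\bigl(L(w_0)-\E[L(w_T)]\bigr)+4\bigl(\eta\beta+\beta^2r^2\bigr)\frac{\sigma^2}{b}.
\end{equation}
The complete proof is in Appendix \ref{app:proof}.

\smallskip\noindent
\textbf{Remark 1.} (Constants and Finite Horizon)
Passing from (\ref{eq:strong}) to (\ref{eq:lee}) needs only $\delta^2\le\frac12$.
Hence (\ref{eq:lee}) holds for all $r\le\frac{1}{\sqrt2\beta}$, and with $2\beta^2r^2$ in place of $4\beta^2r^2$.
For $T\ge4$, the choices $\eta=\frac1{\beta\sqrt T}$ and $r=\frac1{\beta T^{1/4}}$ therefore give
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla L(w_t)\|^2
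\le\frac{4\beta}{\sqrt T}\bigl(L(w_0)-\E[L(w_T)]\bigr)+\frac{6\sigma^2}{b\sqrt T}.
\]
This is $\mathcal{O}(1/\sqrt T)$ when $L$ is bounded below.

\smallskip\noindent
\textbf{Remark 2.} (Other Partial Perturbations)
The only property of $d_t$ used in the proof is $\|d_t-g_t\|\le\delta\|g_t\|$.
Thus, the theorem also holds for parameter-wise masks.
It holds as well if the gradient of each selected layer is computed with only that layer perturbed.
In that case, Assumption 2 gives the required inequality within each layer, and we sum the squares over the layers.

\section{Evaluation of the Proof}

This section compares the proof with other approaches and is not needed to verify it.
For a fixed iteration, we write $h=\nabla L(w_t)$, $n=g_t-h$, and $e=d_t-g_t$.

\subsection{Comparative Study}

\textbf{The Original Derivation} --
The argument in \cite{lee} consists of a monotonicity bound, a full-batch alignment bound, a stochastic alignment bound, and a descent bound (Lemmas A.1--A.4).
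It tracks an auxiliary perturbed model and the fraction $\kappa$ of the squared gradient norm that lies in the selected layers.
Our proof has no counterpart of the first three lemmas, the auxiliary model, or $\kappa$.

It also avoids two steps that fail as written.
First, the proof of Lemma A.3 replaces the batch gradient at the perturbed model by the full gradient at that model inside an expectation.
Consider the two losses $\ell_\pm(w)=w\pm\sin w$, which satisfy both assumptions with $\beta=\sigma=1$.
For $b=1$ and $w=0$, the perturbed batch gradient has mean $\frac12(1+\cos2r)$, whereas $L'\equiv1$.
Second, the last step of Lemma A.4 needs
\[
1-2\beta r\bigl(\kappa-2\eta\beta(\kappa-\beta r)\bigr)\ge\tfrac12.
\]
For $\kappa=1$ and $r=\frac1{2\beta}$, the left side equals $\eta\beta$, so this fails whenever $\eta<\frac1{2\beta}$.
Theorem 1 shows that the stated result is nevertheless correct.

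\smallskip\noindent
\textbf{General Stochastic Results} --
Specialized to unnormalized SAM with bounded variance, Proposition 3.6 of \cite{ol25} requires $\eta,r\le\frac1{8\beta}$ and has a noise term of first order in $r$.
It therefore does not give (\ref{eq:lee}).
Lemma 2 of \cite{as} requires a bias bound, a variance bound of the form $\E\|d_t-\E d_t\|^2\le M\|\E d_t\|^2+C$ given the past, and $\eta\le\frac1{(M+1)\beta}$.
Assumption 1 concerns $g_t$ rather than $d_t$, so this variance bound would need its own proof, with $M\le1$ to reach $\eta=\frac1{2\beta}$.
We skip that work because we never center the error $e$.

\smallskip\noindent
\textbf{The Deterministic Proof} --
Applied directly to $d_t$, the computation in \cite[Lemma 1]{adly} bounds $\frac2\eta(L(w_{t+1})-L(w_t))$ by $-\|h\|^2+\|e+n\|^2$.
This leaves a term $\sigma^2/b$ that does not vanish as $\eta,r\to0$.
Splitting off $n$ first takes one more line and gives $\|n\|^2$ the coefficient $2\eta\beta$.

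\subsection{Ablation Study}

\textbf{Keeping the Gradient and the Error Together} --
One could instead bound the two terms of the descent inequality separately.
Even without noise, the best separate bounds are $\langle h,d_t\rangle\ge(1-\delta)\|h\|^2$ and $\|d_t\|\le(1+\delta)\|h\|$.
At $\eta\beta=\delta=\frac12$, they give only
\[
-2\langle h,d_t\rangle+\eta\beta\|d_t\|^2\le\tfrac18\|h\|^2,
\]
which shows no descent.
The cancellation is thus what lets the short proof reach the full range of step sizes.

\smallskip\noindent
\textbf{Impact of the Radius} --
Inequality (\ref{eq:strong}) is informative for every $\delta<1$, and convergence can fail at $\delta=1$.
Take one sample and one perturbed scalar parameter, with $L(w)=-\frac\beta2w^2$.
Then $d_t=(1-\delta)L'(w_t)$, so for $\delta=1$ the method stays at any initial point, stationary or not.
Continuing $L'$ with slope $+\beta$ outside a large interval makes this example bounded below.

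\section{Conclusion}

We proved the convergence theorem for layer-wise gradient norm penalization directly from the descent inequality and the variance of a mini-batch mean.
Once the noise is measured at the unperturbed model, the perturbation contributes a single squared error, which smoothness controls.
The same argument applies to any variant of SAM whose direction has a small relative distance from the plain mini-batch gradient.

\appendix
\section{Appendix}

\subsection{Proof of Theorem}\label{app:proof}

We recall the two textbook facts behind the analysis of plain SGD.
First, $\nabla L$ and $\nabla L_t$ are $\beta$-Lipschitz, being averages of $\beta$-Lipschitz maps.
Integrating $\nabla L$ along a segment gives the descent inequality
\begin{equation}\label{eq:descent}
L(v)\le L(u)+\langle\nabla L(u),v-u\rangle+\tfrac\beta2\|v-u\|^2.
\end{equation}
Second, let $\E_t$ denote expectation given everything before the batch of iteration $t$ is drawn.
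The noise $n=g_t-\nabla L(w_t)$ satisfies
\begin{equation}\label{eq:noise}
\E_t[n]=0,\qquad \E_t\|n\|^2\le\sigma^2/b.
\end{equation}
Indeed, $n$ is the average of $b$ centered vectors, each with second moment $s^2\le\sigma^2$.
Their pairwise inner products have mean $0$ with replacement and $-s^2/(N-1)\le0$ without replacement.
All expectations below are finite, because each $w_t$ takes finitely many values.

\begin{proof}[Proof of Theorem 1]
Fix $t$ and put $h=\nabla L(w_t)$, $n=g_t-h$, and $e=d_t-g_t$, so that $d_t=(h+e)+n$.
Since $\nabla L_t$ is $\beta$-Lipschitz and $P_t,Q_t$ do not increase norms,
\begin{equation}\label{eq:error}
\|e\|\le\alpha\|\nabla L_t(w_t+rP_tg_t)-\nabla L_t(w_t)\|\le\delta\|g_t\|=\delta\|h+n\|.
\end{equation}
Apply (\ref{eq:descent}), and then use $\|d_t\|^2\le2\|h+e\|^2+2\|n\|^2$ and $2\eta\beta\le1$:
\begin{align*}
\frac2\eta\bigl(L(w_{t+1})-L(w_t)\bigr)
&\le-2\langle h,d_t\rangle+\eta\beta\|d_t\|^2\\
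&\le-2\langle h,h+e\rangle+\|h+e\|^2-2\langle h,n\rangle+2\eta\beta\|n\|^2\\
&=-\|h\|^2+\|e\|^2-2\langle h,n\rangle+2\eta\beta\|n\|^2.
\end{align*}
By (\ref{eq:noise}) and (\ref{eq:error}), we have $\E_t\langle h,n\rangle=0$ and $\E_t\|e\|^2\le\delta^2(\|h\|^2+\sigma^2/b)$.
Therefore,
\[
(1-\delta^2)\,\E\|\nabla L(w_t)\|^2
\le\frac2\eta\,\E\bigl[L(w_t)-L(w_{t+1})\bigr]+\bigl(2\eta\beta+\delta^2\bigr)\frac{\sigma^2}{b}.
\]
Averaging over $t=0,\dots,T-1$ gives (\ref{eq:strong}).

If $r\le\frac1{2\beta}$, then $\delta^2\le\beta^2r^2\le\frac12$.
Replace $1-\delta^2$ by $\frac12$ on the left of (\ref{eq:strong}) and multiply by $2$.
The coefficient of $\sigma^2/b$ becomes $4\eta\beta+2\delta^2\le4(\eta\beta+\beta^2r^2)$, which proves (\ref{eq:lee}).
\end{proof}

\end{document}
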